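\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Or}{\mathbb{O}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Sk}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Diag}{{\rm Diag}}

\title{An elementary derivation of the normal cones to the graph of the subdifferential of the nuclear norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the formulas of Liu and Pan for the regular and limiting normal cones to the graph of the subdifferential of the nuclear norm. The identity $X=YX^{\T}Y$, which holds on this graph, takes the place of the differentiability theory of spectral operators, and a single Hadamard product supplies the approximating normals needed for the limiting cone.
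\end{abstract}

\noindent{\bf Keywords:} nuclear norm; subdifferential; regular normal cone; limiting normal cone

\section{Introduction}\label{sec1}

Endow $\R^{m\times n}$ with the trace inner product $\langle\cdot,\cdot\rangle$, and write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|$ for the Frobenius, nuclear and spectral norms. The last two are dual to each other, so the graph of the subdifferential of the nuclear norm is
\begin{equation}\label{graph}
 \Gamma:={\rm gph}\,\partial\|\cdot\|_*
 =\big\{(X,Y)\ |\ \|Y\|\le1,\ \langle X,Y\rangle=\|X\|_*\big\}.
\end{equation}
This set appears as an equilibrium constraint in low-rank optimization. For instance, minimizing the rank over a set $\mathcal F\subseteq\R^{m\times n}$ amounts to solving
\begin{equation}\label{mpec}
 \min_{X,Y\in\R^{m\times n}}\big\{\|Y\|_*:\ X\in\mathcal F,\ (X,Y)\in\Gamma\big\};
\end{equation}
see \cite[Section 1]{LP}. Stationarity conditions for such problems are expressed through the normal cones to $\Gamma$ \cite{LP19}.

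\medskip

These cones were computed by Liu and Pan \cite{LP}, following the treatment of positive semidefinite (PSD) complementarity constraints in \cite{DSY,WZZ}. Theirs is the only proof we know. It takes from the theory of spectral operators \cite{DSST} the directional derivative of the projection onto the spectral norm ball, together with a quadratic bound on the remainder. From these it derives the tangent, proximal normal and regular normal cones. The limiting cone is then reached by a blockwise comparison of two singular value decompositions (SVDs) and a construction of approximating normals in seven cases.

\medskip

In this work we prove the same results, namely \cite[Proposition 3.1, Theorems 3.1 and 3.2]{LP}, at every point of $\Gamma$, starting from \eqref{graph} and the SVD. We do not differentiate the projection or compute the tangent cone. Three observations shorten the argument. First, expanding the polynomial identity $X=YX^{\T}Y$ yields all the required linear relations with a quadratic remainder, whether or not singular values repeat or vanish. Second, the linear equations in the formula describe the span of the regular normal cone, so they do not depend on the chosen SVD. Third, once these equations are written in a uniform way, one formula gives the approximating normals.

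\medskip

Several ingredients come from earlier work. Testing normals against orbits of the orthogonal group is a known device. Drusvyatskiy and Kempton \cite[Section 5]{DK} use it for Hessians of smooth spectral functions, and in their Remark 5.5 they propose it for generalized Hessians while noting the difficulty caused by equal eigenvalues. Closest to our first observation is Zheng and Ding \cite[Proposition 2.1]{ZD}, who obtain the tangent cone to the PSD complementarity set by expanding $XY=0$ and constructing explicit curves. The splitting into symmetric, skew-symmetric and rectangular parts is standard \cite{DSST}. In the limiting argument, the partition of the indices and the approximation of the base point follow \cite{DSY,LP}.

\medskip

We assume $m\le n$ and write $\Or^p$ for the group of $p\times p$ orthogonal matrices. The symbol $\circ$ is the Hadamard product, and $E$ is a matrix of ones. For $z\in\R^m$, $\Diag(z)$ is the $m\times n$ matrix with diagonal $z$. The submatrix of $A$ with rows $\alpha$ and columns $\beta$ is $A_{\alpha\beta}$, and $A_\beta$ consists of the columns $\beta$. For square $A$ we put $\Sy(A):=(A+A^{\T})/2$ and $\Sk(A):=(A-A^{\T})/2$. The relations $A\succeq0$ and $A\preceq0$ always include the symmetry of $A$. We abbreviate $(UAV^{\T},UBV^{\T})$ to $U(A,B)V^{\T}$.

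A vector $v$ lies in the regular normal cone $\widehat\cN_\Gamma(w)$ if $\langle v,w'-w\rangle\le o(\|w'-w\|_F)$ as $\Gamma\ni w'\to w$. It lies in the proximal normal cone $\cN^\pi_\Gamma(w)$ if this holds with $O(\|w'-w\|_F^2)$ on the right. The limiting normal cone $\cN_\Gamma(w)$ consists of the limits of sequences $v^k\in\widehat\cN_\Gamma(w^k)$ with $\Gamma\ni w^k\to w$ (see \cite[Chapter 6]{RW}).

\section{Preliminaries}\label{sec2}

We need three short lemmas, the first of which parametrizes $\Gamma$. Let $h(t):=\max(-1,\min(1,t))$, applied entrywise to vectors. If $y=h(t)$ and $x=t-y$, then either $x=0$ or $y={\rm sign}(x)$. Hence
\begin{equation}\label{scalar}
 xy=|x|\quad{\rm and}\quad xy^2=x.
\end{equation}
For $z\in\R^m_+$, with entries in any order, put $P(z):=\big(\Diag(z-h(z)),\Diag(h(z))\big)$.

\begin{lemma}\label{lem-graph}
 For any $U\in\Or^m$, $V\in\Or^n$ and $z\in\R^m_+$, the pair $UP(z)V^{\T}$ is the unique $(X,Y)\in\Gamma$ with $X+Y=U\Diag(z)V^{\T}$. Consequently, every $(X,Y)\in\Gamma$ satisfies
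 \begin{equation}\label{cubic}
  X=YX^{\T}Y\quad{\rm and}\quad XY^{\T}\succeq0.
 \end{equation}
\end{lemma}
\begin{proof}
 The pair lies in $\Gamma$ by \eqref{graph} and \eqref{scalar}. If $(X,Y),(X',Y')\in\Gamma$ have the same sum, monotonicity of the subdifferential gives $0\le\langle X-X',Y-Y'\rangle=-\|X-X'\|_F^2$, so they coincide. To obtain \eqref{cubic}, take an SVD of $X+Y$ and apply \eqref{scalar}.
\end{proof}

The second lemma gives a closed form for the divided difference of $h$,
\[
 \omega(s,t):=\begin{cases}
  \dfrac{h(s)-h(t)}{s-t}&{\rm if}\ s\ne t,\\[4pt]
  1&{\rm if}\ s=t\in(-1,1),\\
  0&{\rm otherwise}.
 \end{cases}
\]
Note that $0\le\omega\le1$, that $\omega=0$ on $[1,\infty)^2$, and that $\omega=1$ on $[-1,1]^2\setminus\{\pm(1,1)\}$.

\begin{lemma}\label{lem-omega}
 Let $(s,t)\ne\pm(1,1)$, and put $a:=1-h(s)h(t)$ and $b:=|s-h(s)|+|t-h(t)|$. Then $a+b>0$ and $\omega(s,t)=a/(a+b)$. In particular, $\omega$ is continuous away from $\pm(1,1)$.
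\end{lemma}
\begin{proof}
 The numbers $a,b$ are nonnegative, and both vanish only if $s=t=\pm1$. Write $y=h(s)$, $x=s-y$, $y'=h(t)$ and $x'=t-y'$. By \eqref{scalar},
 \[
  b(y-y')=(xy+x'y')(y-y')=(1-yy')(x-x')=a(x-x').
 \]
 Thus $(a+b)(y-y')=a(s-t)$, which settles the case $s\ne t$. If $s=t$, then $b=0$ for $|s|<1$ and $a=0$ for $|s|>1$.
\end{proof}

Next we introduce notation that lets us treat all blocks of a matrix at once. For $A=[A_1\ \ A_2]\in\R^{m\times n}$ with $A_1\in\R^{m\times m}$, and for $z\in\R^m$, set
\[
 A^\sharp:=\big[\Sy(A_1)\ \ \Sk(A_1)\ \ A_2\big]\in\R^{m\times(m+n)},\qquad
 z^\sharp:=(z,-z,0)\in\R^{m+n}.
\]
Then $\langle A,B\rangle=\langle A^\sharp,B^\sharp\rangle$, and $A^\sharp_{JJ}=\Sy(A_{JJ})$ for $J\subseteq\{1,\ldots,m\}$. Define $\Omega(z)\in\R^{m\times(m+n)}$ by
\[
 \Omega(z)_{ij}:=\omega(z_i,z_j^\sharp).
\]
Because $h$ is odd, the first two $m\times m$ blocks of $\Omega(z)$ are symmetric. To any $\Omega\in\R^{m\times(m+n)}$ and $J\subseteq\{1,\ldots,m\}$ we attach a subspace and a cone of pairs of $m\times n$ matrices:
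\begin{align*}
 \cL(\Omega,J)&:=\big\{(G,H)\ |\ (1-\Omega_{ij})G^\sharp_{ij}+\Omega_{ij}H^\sharp_{ij}=0\ \ \forall(i,j)\notin J\times J\big\},\\
 \cK(\Omega,J)&:=\big\{(G,H)\in\cL(\Omega,J)\ |\ G^\sharp_{JJ}\preceq0,\ H^\sharp_{JJ}\succeq0\big\}.
\end{align*}

\begin{lemma}\label{lem-cone}
 {\rm(i)} The linear span of $\cK(\Omega,J)$ is $\cL(\Omega,J)$.

 \noindent{\rm(ii)} Suppose that $\Omega(z^k)\to\Omega$, where $z_i^k=1$ for all $i\in J$ and all $k$. Then $(G,H)\in\cK(\Omega,J)$ if and only if $(G,H)$ is the limit of a sequence $(G^k,H^k)\in\cK(\Omega(z^k),J)$.
\end{lemma}
\begin{proof}
 (i) Let $d$ be the indicator vector of $J$. The pair $(-\Diag(d),\Diag(d))$ lies in $\cK(\Omega,J)$, and adding a large multiple of it moves any element of $\cL(\Omega,J)$ into $\cK(\Omega,J)$.

 (ii) The defining conditions pass to the limit, which proves the ``if'' part. Conversely, given $(G,H)\in\cK(\Omega,J)$, define $R^k\in\R^{m\times n}$ by
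 \[
  (R^k)^\sharp=\big(\Omega(z^k)-\Omega\big)\circ(G-H)^\sharp.
 \]
 This is possible because the first block on the right is symmetric and the second is skew-symmetric. We have $R^k\to0$, and $(R^k)^\sharp_{JJ}=0$ since $\Omega(z^k)_{JJ}=\Omega_{JJ}=0$. For $(i,j)\notin J\times J$, the equation $G^\sharp_{ij}=\Omega_{ij}(G-H)^\sharp_{ij}$ gives $(G+R^k)^\sharp_{ij}=\Omega(z^k)_{ij}(G-H)^\sharp_{ij}$. Hence $(G+R^k,H+R^k)\in\cK(\Omega(z^k),J)$.
\end{proof}

\section{Regular and limiting normal cones to $\Gamma$}\label{sec3}

We now compute the normal cones, beginning with the regular one. Given $z\in\R^m_+$, we write $y:=h(z)$, $x:=z-y$ and
\[
 \alpha:=\{i\ |\ z_i>1\},\quad \beta:=\{i\ |\ z_i=1\},\quad \gamma:=\{i\ |\ z_i<1\},\quad c:=\{m+1,\ldots,n\}.
\]
Since $z\ge0$, we have $(z_i,z_j^\sharp)\ne\pm(1,1)$ whenever $(i,j)\notin\beta\times\beta$. So Lemma \ref{lem-omega} applies to every entry of $\Omega(z)$ outside $\beta\times\beta$.

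\subsection{Regular normal cone}

We prove two inclusions at the diagonal point $P(z)$. The first comes from curves in $\Gamma$, and the second from the relations \eqref{cubic}.

\begin{lemma}\label{lem-nec}
 For any $z\in\R^m_+$, we have $\widehat\cN_\Gamma(P(z))\subseteq\cK(\Omega(z),\beta)$.
\end{lemma}
\begin{proof}
 Write $(X,Y)=P(z)$ and $\Omega=\Omega(z)$, and let $(G,H)\in\widehat\cN_\Gamma(X,Y)$. Then $(G,H)$ has a nonpositive inner product with the initial velocity of any curve in $\Gamma$ that starts at $(X,Y)$.

 First take the curves $(e^{tK}X,e^{tK}Y)$ and $(Xe^{tK},Ye^{tK})$, where $K$ runs over the skew-symmetric matrices of order $m$ and $n$, respectively. They show that $GX^{\T}+HY^{\T}$ and $X^{\T}G+Y^{\T}H$ are symmetric. Entrywise,
 \begin{align*}
  x_jG_{ij}+y_jH_{ij}&=x_iG_{ji}+y_iH_{ji}&&(i,j\le m),\\
  x_iG_{ij}+y_iH_{ij}&=x_jG_{ji}+y_jH_{ji}&&(i,j\le m),\\
  x_iG_{ij}+y_iH_{ij}&=0&&(i\le m<j).
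 \end{align*}
 The difference and the sum of the first two lines, together with the third, say that
 \[
  (x_i-x_j^\sharp)G^\sharp_{ij}+(y_i-y_j^\sharp)H^\sharp_{ij}=0\qquad(i\le m,\ j\le m+n).
 \]
 Whenever $z_i\ne z_j^\sharp$, division by $z_i-z_j^\sharp$ yields
 \begin{equation}\label{entry}
  (1-\Omega_{ij})G^\sharp_{ij}+\Omega_{ij}H^\sharp_{ij}=0.
 \end{equation}

 Next take straight lines. The block $X_{\alpha\alpha}$ is positive definite and $\|Y_{\gamma,\gamma\cup c}\|<1$. Hence, for small $t>0$, each change below preserves $\|Y\|\le1$ and $\langle X,Y\rangle=\sum_iX_{ii}=\|X\|_*$, and so keeps the pair in $\Gamma$.
 \[
 \begin{array}{l|l}
  \mbox{change of one block}&\mbox{consequence}\\ \hline
  X_{\alpha\alpha}+tC,\ \ C=C^{\T}&\Sy(G_{\alpha\alpha})=0\\
  Y_{\gamma,\gamma\cup c}+tC,\ \ C\ \mbox{arbitrary}&H_{\gamma,\gamma\cup c}=0\\
  X_{\beta\beta}+tC,\ \ C\succeq0&\Sy(G_{\beta\beta})\preceq0\\
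  Y_{\beta\beta}-tC,\ \ C\succeq0&\Sy(H_{\beta\beta})\succeq0
 \end{array}
 \]
 If $z_i=z_j^\sharp>1$, then $i,j\in\alpha$ and $\Omega_{ij}=0$, so the first row gives \eqref{entry}. If $z_i=z_j^\sharp<1$, then $\Omega_{ij}=1$ and $H^\sharp_{ij}$ involves only entries of $H_{\gamma,\gamma\cup c}$, so the second row gives \eqref{entry}. Thus \eqref{entry} holds outside $\beta\times\beta$, and the last two rows are the required inequalities.
\end{proof}

\begin{lemma}\label{lem-suf}
 For any $z\in\R^m_+$, we have $\cK(\Omega(z),\beta)\subseteq\cN^\pi_\Gamma(P(z))$.
\end{lemma}
\begin{proof}
 Write $(X,Y)=P(z)$ and $\Omega=\Omega(z)$, and fix $(G,H)\in\cK(\Omega,\beta)$. Let $(X+A,Y+B)\in\Gamma$ with $\varepsilon:=\|(A,B)\|_F\to0$. Expanding the identity in \eqref{cubic} for this pair gives
 \[
  A-YA^{\T}Y=YX^{\T}B+BX^{\T}Y+O(\varepsilon^2).
 \]
 As $x_iy_i=x_i$, the entries of this equation are
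 \[
  A_{ij}-y_iy_jA_{ji}=(x_i+x_j)B_{ij}+O(\varepsilon^2)\quad(j\le m),\qquad
  A_{ij}=x_iB_{ij}+O(\varepsilon^2)\quad(j>m).
 \]
 Taking symmetric and skew-symmetric parts in the first group, we get
 \[
  (1-y_iy_j^\sharp)A^\sharp_{ij}=(x_i+|x_j^\sharp|)B^\sharp_{ij}+O(\varepsilon^2)\qquad(i\le m,\ j\le m+n).
 \]
 The two coefficients are the numbers $a,b$ of Lemma \ref{lem-omega} for $(s,t)=(z_i,z_j^\sharp)$. For $(i,j)\notin\beta\times\beta$, we divide by $a+b$ to obtain $\Omega_{ij}A^\sharp_{ij}-(1-\Omega_{ij})B^\sharp_{ij}=O(\varepsilon^2)$. Since $(G,H)$ satisfies \eqref{entry} at these indices,
 \[
  G^\sharp_{ij}A^\sharp_{ij}+H^\sharp_{ij}B^\sharp_{ij}
  =(G^\sharp_{ij}-H^\sharp_{ij})\big(\Omega_{ij}A^\sharp_{ij}-(1-\Omega_{ij})B^\sharp_{ij}\big)=O(\varepsilon^2).
 \]
 Therefore
 \begin{equation}\label{pairing}
  \langle G,A\rangle+\langle H,B\rangle
  =\langle\Sy(G_{\beta\beta}),A_{\beta\beta}\rangle+\langle\Sy(H_{\beta\beta}),B_{\beta\beta}\rangle+O(\varepsilon^2).
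 \end{equation}
 The matrix $(X+A)(Y+B)^{\T}$ is PSD by \eqref{cubic}. Its $\beta\beta$ block is $A_{\beta\beta}+(AB^{\T})_{\beta\beta}$, because $x_i=0$ and $y_i=1$ for $i\in\beta$. As $\Sy(G_{\beta\beta})\preceq0$, the first term on the right of \eqref{pairing} is at most $O(\varepsilon^2)$. Also $\|I+B_{\beta\beta}\|\le\|Y+B\|\le1$, so $\Sy(B_{\beta\beta})\preceq0$ and the second term is nonpositive. Hence $(G,H)$ is a proximal normal.
\end{proof}

To state the result in the notation of \cite{LP}, write $\Omega(z)=[\Omega_1\ \ \Omega_2\ \ \Omega_3]$, where $\Omega_1,\Omega_2$ are $m\times m$ and the columns of $\Omega_3$ are indexed by $c$. Let $\Theta_1,\Theta_2,\Sigma_1,\Sigma_2$ be obtained from $\Omega_1,E-\Omega_1,\Omega_2,E-\Omega_2$, respectively, by setting the $\beta\beta$ block to zero. These are the matrices of \cite[Theorem 3.1]{LP}; in particular,
\[
 \Theta_1=\begin{bmatrix}0&0&(\Omega_1)_{\alpha\gamma}\\0&0&E\\(\Omega_1)_{\gamma\alpha}&E&E\end{bmatrix},\qquad
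 \Sigma_1=\begin{bmatrix}(\Omega_2)_{\alpha\alpha}&(\Omega_2)_{\alpha\beta}&(\Omega_2)_{\alpha\gamma}\\(\Omega_2)_{\beta\alpha}&0&E\\(\Omega_2)_{\gamma\alpha}&E&E\end{bmatrix}.
\]

\begin{theorem}\label{thm-regular}
 Let $(X,Y)\in\Gamma$ and $X+Y=\overline U\Diag(z)\overline V^{\T}$, where $\overline U\in\Or^m$, $\overline V\in\Or^n$ and the entries of $z\in\R^m_+$ are in any order. Then
 \begin{equation}\label{regular}
  \widehat\cN_\Gamma(X,Y)=\cN^\pi_\Gamma(X,Y)=\overline U\,\cK(\Omega(z),\beta)\,\overline V^{\T}.
 \end{equation}
 Explicitly, $(G,H)$ lies in this cone if and only if $(\widetilde G,\widetilde H):=\overline U^{\T}(G,H)\overline V$ satisfies
 \begin{subequations}
 \begin{gather}
  \Theta_1\circ\Sy(\widetilde H_1)+\Theta_2\circ\Sy(\widetilde G_1)+\Sigma_1\circ\Sk(\widetilde H_1)+\Sigma_2\circ\Sk(\widetilde G_1)=0,\label{cond-a}\\
  \widetilde G_{\alpha c}+(\Omega_3)_{\alpha c}\circ(\widetilde H_{\alpha c}-\widetilde G_{\alpha c})=0,\quad
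  \widetilde H_{\beta c}=0,\quad\widetilde H_{\gamma c}=0,\label{cond-b}\\
  \Sy(\widetilde G_{\beta\beta})\preceq0,\quad\widetilde H_{\beta\beta}\succeq0,\label{cond-c}
 \end{gather}
 \end{subequations}
 where $\widetilde G_1,\widetilde H_1$ are the first $m$ columns of $\widetilde G,\widetilde H$.
\end{theorem}
\begin{proof}
 Proximal normals are regular, so by Lemmas \ref{lem-nec} and \ref{lem-suf} both cones at $P(z)$ equal $\cK(\Omega(z),\beta)$. The linear isometry $(A,B)\mapsto\overline U(A,B)\overline V^{\T}$ preserves $\Gamma$ and, by Lemma \ref{lem-graph}, takes $P(z)$ to $(X,Y)$. This proves \eqref{regular}.

 The equations defining $\cL(\Omega(z),\beta)$ fall into three groups, one for each of $\Omega_1,\Omega_2,\Omega_3$. The first group is the symmetric part of \eqref{cond-a}. The second is the skew-symmetric part of \eqref{cond-a} together with $\Sk(\widetilde H_{\beta\beta})=0$, since $(\Omega_2)_{\beta\beta}=E$. The third is \eqref{cond-b}. Thus
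 \begin{equation}\label{dictionary}
  (\widetilde G,\widetilde H)\in\cL(\Omega(z),\beta)\iff
  \mbox{\eqref{cond-a} and \eqref{cond-b} hold and }\Sk(\widetilde H_{\beta\beta})=0.
 \end{equation}
 Adding the two inequalities that define $\cK(\Omega(z),\beta)$ gives \eqref{cond-a}--\eqref{cond-c}.
\end{proof}

\subsection{Limiting normal cone}

For $u=(u_i)_{i\in\beta}$, put $D(u):=(\omega(u_i,u_j))_{i,j\in\beta}$. As in \cite{LP}, let $\mathcal U_{|\beta|}$ be the set of all limits $\lim_kD(u^k)$, where the vectors $u^k$ have positive nonincreasing entries and tend to $(1,\ldots,1)$. We say that a partition $(\beta_+,\beta_0,\beta_-)$ of $\beta$, with empty parts allowed, \emph{fits} $\Xi_1\in\mathcal U_{|\beta|}$ if the corresponding block form of $\Xi_1$ is
\begin{equation}\label{Xi}
 \Xi_1=\begin{bmatrix}0&0&(\Xi_1)_{\beta_+\beta_-}\\0&0&E\\(\Xi_1)_{\beta_+\beta_-}^{\T}&E&E\end{bmatrix}.
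\end{equation}
In that case $\Xi_2$ denotes $E-\Xi_1$ with its $\beta_0\beta_0$ block set to zero. We can now state the main result, which is \cite[Theorem 3.2]{LP}. It is proved in the Appendix.

\begin{theorem}\label{thm-limiting}
 Let $(X,Y)\in\Gamma$, and let $\overline Z:=X+Y=\overline U\Diag(z)\overline V^{\T}$ be an SVD with $z$ nonincreasing. Then $(G,H)\in\cN_\Gamma(X,Y)$ if and only if $(\widetilde G,\widetilde H):=\overline U^{\T}(G,H)\overline V$ satisfies \eqref{cond-a}, \eqref{cond-b} and the following condition, which is void when $\beta=\emptyset$. There exist $Q\in\Or^{|\beta|}$, $\Xi_1\in\mathcal U_{|\beta|}$ and a partition $(\beta_+,\beta_0,\beta_-)$ fitting $\Xi_1$ such that $M:=Q^{\T}\widetilde G_{\beta\beta}Q$ and $N:=Q^{\T}\widetilde H_{\beta\beta}Q$, indexed by $\beta$, satisfy
 \begin{equation}\label{cond-lim}
  \Xi_1\circ N+\Xi_2\circ\Sy(M)+\Xi_2\circ\Sk(N)=0,\qquad
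  \Sy(M_{\beta_0\beta_0})\preceq0,\qquad N_{\beta_0\beta_0}\succeq0.
 \end{equation}
\end{theorem}

\begin{remark}\rm
 Our statements make explicit two conventions that are implicit in \cite{LP}. First, $\Xi_1$ need not determine the partition (consider $\Xi_1=0$), and every fitting partition is admitted. Second, the inequalities in \eqref{cond-c} and \eqref{cond-lim} are printed there without $\Sy$, for blocks that are not symmetric a priori. They must be read as above. Indeed, let $m=n=2$, $(X,Y)=(0,I)$, and let $K\ne0$ be skew-symmetric. The pair $(K-I,I)$ is a regular normal, and for it the diagonal of the equation in \eqref{cond-lim} forces $\beta_0=\beta$. So $M_{\beta_0\beta_0}$ cannot be required to be symmetric. On the other hand, $(0,K)$ is not a limiting normal by Theorem \ref{thm-limiting}, but it would be admitted if the symmetry of $N_{\beta_0\beta_0}$ were dropped.
\end{remark}

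Finally, as observed in \cite{LP}, these theorems determine the coderivatives of the projection $\Pi_{\mathbb B}$ onto $\mathbb B:=\{Y\ |\ \|Y\|\le1\}$. By \eqref{graph}, $(X,Y)\in\Gamma$ means that $Y$ maximizes $\langle X,\cdot\rangle$ over $\mathbb B$, that is, $Y=\Pi_{\mathbb B}(X+Y)$. So the invertible linear map $(X,Y)\mapsto(X+Y,Y)$ takes $\Gamma$ onto ${\rm gph}\,\Pi_{\mathbb B}$, and
\[
 W\in D^*\Pi_{\mathbb B}(X+Y)(S)\iff(W,W-S)\in\cN_\Gamma(X,Y).
\]
The same equivalence links the regular coderivative with $\widehat\cN_\Gamma(X,Y)$.

\bigskip
\noindent{\bf\large Appendix}

\medskip
\noindent{\bf Proof of Theorem \ref{thm-limiting}:}
Call $(U,V)\in\Or^m\times\Or^n$ a \emph{frame} if $\overline Z=U\Diag(z)V^{\T}$. In any frame, the columns of $U_\beta$ form an orthonormal basis of $\ker(\overline Z\,\overline Z^{\T}-I)$, and $V_\beta=\overline Z^{\T}U_\beta$. Hence
\[
 U_\beta=\overline U_\beta Q\quad{\rm and}\quad V_\beta=\overline V_\beta Q\quad\mbox{for some }Q\in\Or^{|\beta|},
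\]
and the $\beta\beta$ blocks of $U^{\T}GV$ and $U^{\T}HV$ are the matrices $M$ and $N$ of the theorem. Every $Q\in\Or^{|\beta|}$ arises from a frame: change only the columns $\beta$ of $\overline U$ and $\overline V$.

Given $\Xi_1\in\mathcal U_{|\beta|}$ and a partition fitting it, let $\Omega^\Xi$ be $\Omega(z)$ with the block $\beta\times\beta$ replaced by $\Xi_1$. We claim that \eqref{cond-a}, \eqref{cond-b} and \eqref{cond-lim} together are equivalent to
\begin{equation}\label{compact}
 U^{\T}(G,H)V\in\cK(\Omega^\Xi,\beta_0).
\end{equation}
The equations in \eqref{compact} with $(i,j)\notin\beta\times\beta$ say that $(G,H)\in U\cL(\Omega(z),\beta)V^{\T}$. By Theorem \ref{thm-regular} and Lemma \ref{lem-cone}(i), this space is the span of $\widehat\cN_\Gamma(X,Y)$, whatever the frame. Using the frame $(\overline U,\overline V)$ and \eqref{dictionary}, we see that these equations amount to \eqref{cond-a}, \eqref{cond-b} and $\Sk(N)=0$. The remaining conditions in \eqref{compact} are
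\begin{equation}\label{inner}
 \Xi_1\circ\Sy(N)+\Xi_2\circ\Sy(M)=0,\qquad\Sy(M_{\beta_0\beta_0})\preceq0,\qquad\Sy(N_{\beta_0\beta_0})\succeq0.
\end{equation}
The equation in \eqref{inner} is the symmetric part of the one in \eqref{cond-lim}. The skew-symmetric part, $(\Xi_1+\Xi_2)\circ\Sk(N)=0$, says that $\Sk(N)$ vanishes outside $\beta_0\times\beta_0$, while $N_{\beta_0\beta_0}\succeq0$ includes its vanishing on that block. So \eqref{cond-lim} is equivalent to \eqref{inner} together with $\Sk(N)=0$, and the claim follows.

\medskip
\noindent``$\Longrightarrow$''.
Let $(G^k,H^k)\in\widehat\cN_\Gamma(X^k,Y^k)$ tend to $(G,H)$, where $\Gamma\ni(X^k,Y^k)\to(X,Y)$. Take SVDs $X^k+Y^k=U^k\Diag(z^k)(V^k)^{\T}$ with $z^k$ nonincreasing, so that $z^k\to z$. Pass to a subsequence along which $(U^k,V^k)\to(U,V)$, $D(z^k_\beta)\to\Xi_1$, and the sign of each $z_i^k-1$ is constant. Let $\beta_+,\beta_0,\beta_-$ consist of the $i\in\beta$ for which this sign is positive, zero and negative, respectively. Then $(U,V)$ is a frame, $\Xi_1\in\mathcal U_{|\beta|}$, the partition fits $\Xi_1$, and $\{i\ |\ z_i^k=1\}=\beta_0$. By Theorem \ref{thm-regular}, $(U^k)^{\T}(G^k,H^k)V^k\in\cK(\Omega(z^k),\beta_0)$. Since $\Omega(z^k)\to\Omega^\Xi$ by Lemma \ref{lem-omega}, we obtain \eqref{compact} from Lemma \ref{lem-cone}(ii).

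\medskip
\noindent``$\Longleftarrow$''.
By the claim, \eqref{compact} holds for some frame $(U,V)$, some $\Xi_1=\lim_kD(u^k)\in\mathcal U_{|\beta|}$ and some fitting partition. The diagonal of \eqref{Xi} shows that, after discarding finitely many terms, $u_i^k<1$ exactly when $i\in\beta_-$. Define $z^k\in\R^m_+$ by
\[
 z_i^k:=u_i^k+\delta_k\ \ (i\in\beta_+),\qquad z_i^k:=u_i^k\ \ (i\in\beta_-),\qquad z_i^k:=z_i\ \ \mbox{otherwise}.
\]
Here $\delta_k\in(0,1/k)$ is chosen so small that the entries of $D(z^k_\beta)$ and $D(u^k)$ on $\beta_+\times\beta_-$ differ by less than $1/k$; this is possible by Lemma \ref{lem-omega}. On the constant blocks of \eqref{Xi}, $D(z^k_\beta)$ equals $\Xi_1$. Hence $z^k\to z$, $\{i\ |\ z_i^k=1\}=\beta_0$ and, by Lemma \ref{lem-omega} again, $\Omega(z^k)\to\Omega^\Xi$.

By Lemma \ref{lem-graph}, the points $UP(z^k)V^{\T}$ lie in $\Gamma$ and tend to $(X,Y)$. By Theorem \ref{thm-regular}, their regular normal cones are $U\cK(\Omega(z^k),\beta_0)V^{\T}$. Lemma \ref{lem-cone}(ii) and \eqref{compact} provide elements of these cones tending to $(G,H)$. Therefore $(G,H)\in\cN_\Gamma(X,Y)$.\hfill$\Box$

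\end{document}
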